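\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Least Significant Digits and the Privacy Funnel\\ of Modulo-Additive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be uniform on the circle and let $Y$ be the output of a modulo-additive channel with input $X$. The Privacy Funnel seeks a representation $W$ of $X$ that minimizes $I(W;Y)$ subject to $H(X|W)\le x$. For wrapped Cauchy and wrapped hyperbolic secant noise of any scale, and $x=\log M$ with $M$ any positive integer, we find the minimum in closed form. The optimal representation is essentially unique and consists of the least significant digits, $X \bmod 2\pi/M$. For all other $x$ the same formula is a lower bound, accurate to $O(e^{-2x})$. The proof rests on a new identity: under hyperbolic secant noise, the mutual information of a finitely supported input equals an entropic transport cost from the input law to itself. We also prove that the least significant digits are optimal for wrapped Gaussian noise of scale $\sigma$ when $\sigma M\ge16\sqrt{\log M}$, and for geometric noise on $\Z_n$ at the rates $\log d$ with $d$ dividing $n$.
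\end{abstract}

\section{Introduction}

Consider a source $X$, a sensitive variable $Y$ correlated with it, and a representation $W$ produced from $X$ by a stochastic encoder, so that $Y\to X\to W$ is a Markov chain. The Privacy Funnel (PF) \cite{Makhdoumi} is the minimizing counterpart of the Information Bottleneck \cite{Tishby}. In the conditional entropy form of \cite{WW,DS}, it reads
\begin{equation}\label{eq:pf}
L(x)\triangleq\inf_{P_{W|X}}\ I(W;Y)\qquad\text{subject to}\qquad H(X|W)\le x .
\end{equation}
For finite $X$ the constraint is $I(X;W)\ge C$, with rate $C=H(X)-x$. For continuous $X$, we take $H(X|W)$ to be the mean Shannon entropy of the posterior, not its differential entropy. In both cases the encoder may withhold $x$ nats of $X$, and it must choose which ones.

We study the case where $X$ is uniform and $Y$ is $X$ plus modulo-additive noise. Dikshtein and Shamai \cite{DS} considered this setting for nonbinary alphabets. They described an initial linear piece of the curve through the solution of an auxiliary optimization problem. They also recalled that a jointly Gaussian pair can be made to leak arbitrarily little at any finite rate, by releasing low-order bits of $X$. These two observations suggest a precise question. \emph{When the noise blurs nearby values, are the least significant digits exactly optimal?} An affirmative answer must rule out every stochastic encoder, including those whose posteriors have many atoms, unequal weights and irregular positions.

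Few instances of \eqref{eq:pf} have been solved. Binary symmetric channels are covered by the extremes of information combining \cite{SSZ} and by Mr.~Gerber's Lemma \cite{Hsu}; see \cite{AC} for further cases. The general problem is NP-hard \cite{BV}.

Three other lines of work come close to our question. First, the PF is tied to channel capacity under an input entropy constraint, which was studied in asymptotic regimes for the Gaussian channel in \cite{GST}. Second, equally spaced nodes are known to give optimal quadrature rules for many periodic function classes \cite{Hoa,Babenko}. Those results fix the number of nodes, whereas an entropy constraint leaves it unbounded. Third, the universal optimality theory of Cohn and Kumar \cite{CK} handles quantities that are sums over pairs of points. Pathegama and Barg \cite{PB} used universally optimal codes to minimize R\'enyi leakage of order two, and asked whether such arguments can give optimality for Shannon's mutual information. The obstacle is that the entropy of a mixture is not a sum over pairs.

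In this work we remove that obstacle for two families of noise on the circle. For the hyperbolic secant law, we show that the entropy of a finite mixture is exactly an entropic transport value with a pairwise cost. For the Cauchy law we obtain a one-sided version, which is tight for equally spaced, equiprobable inputs (Theorem~\ref{th:transport}). This answers the question for both families, at every noise level and for every integer $e^x$ (Theorem~\ref{th:main}). For Cauchy noise the result takes the form
\begin{equation}\label{eq:cauchy}
1-e^{-I(W;Y)}\ \ge\ \bigl(1-e^{-I(X;Y)}\bigr)^{\exp H(X|W)},
\end{equation}
with equality for $W=X\bmod 2\pi/M$. By separate arguments we treat Gaussian noise when $\sigma M\ge16\sqrt{\log M}$ (Theorem~\ref{th:gauss}), and geometric noise on $\Z_n$ at the rates given by the divisors of $n$ (Theorem~\ref{th:geo}).

\section{Notations and Basic Properties}

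Logarithms are natural. Let $\T=\mathbb{R}/2\pi\Z$. Integrals $\int\cdot\,dy$ and densities on $\T$ refer to the uniform probability measure. We write $\hat g_k=\int g(y)e^{-iky}dy$ for functions and $\hat\mu_k=\int e^{-iky}d\mu(y)$ for measures. The uniform law on the subgroup $\T_M=\{2\pi j/M:0\le j<M\}$ is $u_M$. The Shannon entropy of a law $\mu$ is $H(\mu)$, and it is infinite unless $\mu$ is purely atomic.

The channel is $Y=X+Z \bmod 2\pi$, where $Z$ is independent of $(X,W)$ and has one of the following laws, with scale $\sigma>0$. We denote by $K$ the density of $Z\bmod2\pi$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
Noise & Density on $\mathbb{R}$ & $\hat K_k$\\ \hline
Cauchy & $\sigma/(\pi(\sigma^2+z^2))$ & $e^{-\sigma|k|}$\\
Hyperbolic secant & $\frac1{2\sigma}\sech\frac{\pi z}{2\sigma}$ & $\sech(\sigma k)$\\
Gaussian & $(2\pi\sigma^2)^{-1/2}e^{-z^2/2\sigma^2}$ & $e^{-\sigma^2k^2/2}$
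\end{tabular}
\end{center}
For an input law $\mu$, the divergence of the output from the uniform law is
\[
D(\mu)\triangleq\int f\log f\,dy,\qquad f=K*\mu .
\]
Thus $I(V;V+Z\bmod 2\pi)=D(u_1)-D(\mu)$ when $V\sim\mu$. We write $\mu_W$ for the posterior of $X$ given $W$, so that $H(X|W)=\E H(\mu_W)$. From now on $L(x)$ denotes the value of \eqref{eq:pf} for $X$ uniform on $\T$.

\begin{proposition}\label{pr:basic}
Let $X$ have any law $\nu$ on $\T$. Every encoder satisfies
\[
I(W;Y)=\E D(\mu_W)-D(\nu)\ \ge\ L\bigl(H(X|W)\bigr)-D(\nu).
\]
\end{proposition}
\begin{IEEEproof}
The equality is the chain rule for divergence. For the inequality, take an independent uniform $\Theta\in\T$. Then $X+\Theta$ is uniform, and its posterior given $(W,\Theta)$ is a rotation of $\mu_W$. Rotations preserve both $H$ and $D$.
\end{IEEEproof}

\begin{definition}
Let $X$ be uniform on $\T$. An encoder is a \emph{residue encoder of order $M$} if $\mu_W$ is almost surely a rotation of $u_M$.
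\end{definition}

Such an encoder reveals $X\bmod 2\pi/M$ and nothing else about $X$. It has $H(X|W)=\log M$ and $I(W;Y)=D(u_M)$.

\section{Mutual Information as a Transport Cost}

We attach to each of the first two noise laws a positive kernel on $\T$:
\begin{equation}\label{eq:Gamma}
\Gamma(y)=\re\frac1{1-e^{-2\sigma}e^{iy}}\quad\text{(Cauchy)},\qquad
\Gamma(y)=\sum_{k\in\Z}\sech(2\sigma k)\,e^{iky}\quad\text{(hyperbolic secant)}.
\end{equation}

\begin{definition}
For a finitely supported law $\mu$ on $\T$, let
\[
S(\mu)\triangleq\max\bigl\{\E\log\Gamma(V-V')-I(V;V')\bigr\},
\]
where the maximum is over all joint laws of $(V,V')$ with both marginals equal to $\mu$.
\end{definition}

\begin{theorem}\label{th:transport}
Let $\sigma>0$ and let $\mu$ be finitely supported.
\begin{enumerate}
\item[(a)] For hyperbolic secant noise, $D(\mu)=S(\mu)$.
\item[(b)] For Cauchy noise, $D(\mu)\ge S(\mu)$, with equality when $\mu=u_M$.
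\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{ap:transport}. It uses the matrix scaling of Sinkhorn \cite{Sinkhorn} to build a zero-free analytic function. In case (a), the squared modulus of this function is the output density. A similar scaling of a Gram matrix appears in Ball's solution of the complex plank problem \cite{Ball}. Letting the circle grow gives a formula for the ordinary additive channel.

\begin{corollary}\label{co:line}
Let $V$ be real and finitely supported, and let $Z$ be independent hyperbolic secant noise on $\mathbb{R}$. Then
\begin{equation}\label{eq:line}
I(V;V+Z)=\min\Bigl\{I(V;V')+\E\log\cosh\frac{\pi(V-V')}{4\sigma}\Bigr\},
\end{equation}
where the minimum is over all couplings in which $V'$ has the law of $V$.
\end{corollary}

For instance, equiprobable inputs $\pm a$ give $I(V;V+Z)=\log2-\log\bigl(1+\sech\frac{\pi a}{2\sigma}\bigr)$.

Entropic transport has been linked to the entropy of a convolution in \cite{MW}, where the transport is between the input and output laws, and to free convolutions in \cite{AJ}. Closed forms for divergences between two Cauchy laws appear in \cite{NO}. The feature of Theorem~\ref{th:transport} that we need is that $S(\mu)$ involves no integral over the output. It depends only on the weights of the atoms and their pairwise distances.

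\section{The Modulo-Additive Privacy Funnel}

For $s>0$, define
\begin{equation}\label{eq:G}
G(s)=-\log\bigl(1-e^{-2s}\bigr)\quad\text{(Cauchy)},\qquad
G(s)=2\log\sum_{k\in\Z}e^{-2sk^2}\quad\text{(hyperbolic secant)}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{th:main}
Let $X$ be uniform on $\T$, and let the noise be Cauchy or hyperbolic secant with any scale $\sigma>0$.
\begin{enumerate}
\item[(a)] For every integer $M\ge1$,
\[
L(\log M)=G(\sigma M).
\]
The optimal encoders are exactly the residue encoders of order $M$.
\item[(b)] There is an absolute constant $c_0$ such that, for every $x\ge0$,
\[
G(\sigma e^x)\ \le\ L(x)\ \le\ G(\sigma e^x)+c_0e^{-2x}.
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{ap:main}. Since $I(X;Y)=G(\sigma)$, the lower bound in (b) gives \eqref{eq:cauchy}. Since $c_0$ does not depend on $\sigma$, part (b) also determines the entire curve in the high-resolution limit: $L(\log(s/\sigma))\to G(s)$ as $\sigma\to0$, for every $s>0$.

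Proposition~\ref{pr:basic} transfers the theorem to finite input alphabets.

\begin{corollary}\label{co:finite}
For the noise laws of Theorem~\ref{th:main}, let $X=2\pi J/n$ with $J$ uniform on $\Z_n$. Every encoder with $I(X;W)\ge C$ satisfies
\[
I(W;Y)\ge G(\sigma ne^{-C})-G(\sigma n).
\]
If $d$ divides $n$, then $W=J\bmod d$ attains this bound at $C=\log d$.
\end{corollary}

Taking $W$ constant in Proposition~\ref{pr:basic} gives an entropy-constrained capacity.

\begin{corollary}\label{co:capacity}
For the noise laws of Theorem~\ref{th:main} and every integer $M\ge1$,
\[
\max_{V\in\T:\ H(V)\le\log M}I(V;V+Z\bmod2\pi)=G(\sigma)-G(\sigma M).
\]
The maximum is attained only by equiprobable $M$-PSK, that is, by the rotations of $u_M$.
\end{corollary}

\subsection{Gaussian Noise}

For Gaussian noise we know no exact counterpart of Theorem~\ref{th:transport}. A stability estimate can replace it when the leakage is small.

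\begin{theorem}\label{th:gauss}
Let $X$ be uniform on $\T$ and let the noise be Gaussian. If $M\ge2$ is an integer with $\sigma M\ge16\sqrt{\log M}$, then $L(\log M)=D(u_M)$. The optimal encoders are exactly the residue encoders of order $M$.
\end{theorem}

The proof is given in Appendix~\ref{ap:gauss}. For small $\sigma$ we have $I(X;Y)=\log(1/\sigma)+O(1)$. The hypothesis therefore holds once $\log M$ exceeds $I(X;Y)+\frac12\log I(X;Y)$ by a suitable absolute constant.

\subsection{Geometric Noise}

We next treat a circulant channel with finite input and output alphabets, as in \cite{DS}. For $s>0$, let
\[
g(s)=\frac{s}{e^s-1}-\log\bigl(1-e^{-s}\bigr)
\]
be the entropy of the geometric law with ratio $e^{-s}$.

\begin{theorem}\label{th:geo}
Let $X$ be uniform on $\Z_n$ and $Y=X+Z\bmod n$, where $\Pr(Z=z)\propto e^{-\tau z}$ for $0\le z<n$ and $\tau>0$. Every encoder with $I(X;W)\ge C$ satisfies
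\[
I(W;Y)\ge C+g(\tau e^C)-g(\tau).
\]
If $d$ divides $n$, then $W=X\bmod d$ attains this bound at $C=\log d$.
\end{theorem}

The proof is given in Appendix~\ref{ap:geo}.

\subsection{Examples}

\subsubsection{8-PSK with Cauchy phase noise}
Take $n=8$ and $e^{-2\sigma}=1/2$ in Corollary~\ref{co:finite}. The least possible leakage at rates of one, two and three bits is
\[
\log_2\tfrac{17}{16}\approx0.087,\qquad \log_2\tfrac{85}{64}\approx0.409,\qquad \log_2\tfrac{255}{128}\approx0.994
\]
bits, respectively. At the first two rates the elementary bound $I(W;Y)\ge C-H(X|Y)$ is vacuous, and an erasure encoder leaks about $0.331$ and $0.663$ bits. The optimal encoders given by the corollary are the successive levels of Ungerboeck's set partitioning \cite{Ungerboeck}.

\subsubsection{Random noise level}
Suppose that the scale $\sigma$ in Theorem~\ref{th:main} is random, independent of $(X,W)$, and observed together with $Y$. The optimal encoder does not depend on $\sigma$. Hence the least leakage at $x=\log M$ is $\E\,G(\sigma M)$.

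\section{Outlook}

Two cases remain open. When $e^x$ is not an integer, Theorem~\ref{th:main} determines $L(x)$ only up to $c_0e^{-2x}$. We expect that time sharing between the two neighboring residue encoders is exactly optimal. We also expect Theorem~\ref{th:gauss} to hold for all $\sigma$ and $M$, but our proof needs the stated condition. Finally, \eqref{eq:line} holds for every finite constellation, so it may be useful for capacity problems with amplitude or power constraints.

\appendices

\section{Proof of Theorem~\ref{th:transport} and Corollary~\ref{co:line}}\label{ap:transport}

Let $\mu$ have distinct atoms $x_i$ with weights $w_i>0$, and put $\Gamma_{ij}=\Gamma(x_i-x_j)$. In the Cauchy case $\Gamma>1/2$. In the hyperbolic secant case, Poisson summation gives
\begin{equation}\label{eq:poisson}
\Gamma(z)=\frac{\pi}{2\sigma}\sum_{m\in\Z}\sech\frac{\pi(z+2\pi m)}{4\sigma},\qquad|\im z|<2\sigma .
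\end{equation}
Since $\re\sech(a+ib)>0$ for $|b|<\pi/2$, this $\Gamma$ is analytic with positive real part in the whole strip.

\begin{lemma}\label{le:scaling}
There are $c_i>0$ such that
\begin{equation}\label{eq:scaling}
c_i(\Gamma c)_i=w_i\quad\text{for all } i .
\end{equation}
Any such $c$ satisfies $c^{\mathsf T}\Gamma c=1$ and
\begin{equation}\label{eq:Sval}
S(\mu)=2\sum_iw_i\log\frac{w_i}{c_i}=2\sum_iw_i\log(\Gamma c)_i .
\end{equation}
\end{lemma}
\begin{IEEEproof}
This is the standard scaling argument. The function $\log(c^{\mathsf T}\Gamma c)-2\sum_iw_i\log c_i$ is invariant under rescaling of $c$, and it tends to infinity at the boundary of the simplex. It therefore has a positive minimizer, which we normalize by $c^{\mathsf T}\Gamma c=1$. Stationarity is \eqref{eq:scaling}.

Given \eqref{eq:scaling}, the array $P^*_{ij}=c_ic_j\Gamma_{ij}$ is a coupling of $\mu$ with itself. Any such coupling $P$ satisfies
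\[
\sum_{i,j}P_{ij}\log\frac{\Gamma_{ij}w_iw_j}{P_{ij}}
=2\sum_iw_i\log\frac{w_i}{c_i}-\sum_{i,j}P_{ij}\log\frac{P_{ij}}{P^*_{ij}} .
\]
The left side is the objective that defines $S(\mu)$. The last sum is nonnegative and vanishes at $P=P^*$.
\end{IEEEproof}

Fix such a $c$. Write $\hat c_k=\sum_jc_je^{-ikx_j}$ and $f=K*\mu$.

\emph{Part (a).} Define
\[
F(z)=\sum_jc_j\Gamma(z-x_j)=\sum_k\sech(2\sigma k)\,\hat c_k\,e^{ikz},\qquad q(y)=|F(y+i\sigma)|^2 .
\]
The function $F$ is real on the real axis, so also $q(y)=|F(y-i\sigma)|^2$. We first show that $q=f$. If $U$ is $2\pi$-periodic and analytic in $|\im z|<2\sigma$, Parseval's identity gives
\[
\frac12\sum_{\pm}\int U(y\pm i\sigma)\overline{F(y\pm i\sigma)}\,dy
=\sum_k\cosh(2\sigma k)\,\hat U_k\overline{\hat F_k}
=\sum_k\hat U_k\overline{\hat c_k}=\sum_jc_jU(x_j).
\]
Take $U(z)=e^{-ikz}F(z)$. The left side becomes $\cosh(\sigma k)\hat q_k$. By \eqref{eq:scaling}, the right side becomes $\sum_jw_je^{-ikx_j}=\hat\mu_k$. Hence $\hat q_k=\sech(\sigma k)\hat\mu_k=\hat f_k$ for all $k$.

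By \eqref{eq:poisson}, $\re F>0$ in the strip. The principal logarithm $\ell=\log F$ is therefore analytic and periodic there, and real on the real axis. Consequently
\[
\log f(y)=\ell(y+i\sigma)+\ell(y-i\sigma)=\sum_k2\cosh(\sigma k)\,\hat\ell_k\,e^{iky}.
\]
Convolution with $K$ cancels the factor $\cosh(\sigma k)$, so $K*\log f=2\ell$ on $\T$. Since $K$ is even,
\[
D(\mu)=\sum_iw_i(K*\log f)(x_i)=2\sum_iw_i\log F(x_i)=S(\mu).
\]

\emph{Part (b).} Put $r=e^{-\sigma}$, so that $K$ is the Poisson kernel of the disc at radius $r$. Define
\[
F(z)=\sum_j\frac{c_j}{1-rze^{-ix_j}},\qquad q(y)=|F(e^{iy})|^2 .
\]
Then $\int q\,dy=\sum_{k\ge0}r^{2k}|\hat c_k|^2=c^{\mathsf T}\Gamma c=1$, so $q$ is a density. Also $\re F>0$ for $|z|<1/r$, so $\log|F|$ is harmonic there. Gibbs' inequality and the Poisson formula give
\[
D(\mu)\ge\int f\log q\,dy=2\sum_iw_i\log|F(re^{ix_i})|\ge2\sum_iw_i\log\re F(re^{ix_i})=S(\mu).
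\]
The last step uses $\re F(re^{ix_i})=(\Gamma c)_i$.

If $\mu=u_M$, a constant vector solves \eqref{eq:scaling}, and $F$ is a positive multiple of $1/(1-r^Mz^M)$. Both $q$ and $f$ are then proportional to $|1-r^Me^{iMy}|^{-2}$, so they are equal. Moreover each $F(re^{ix_i})$ is real. Both inequalities are therefore equalities.

\emph{Corollary~\ref{co:line}.} Apply part (a) to $V/N$ with noise scale $\sigma/N$, where $N$ is large, and call the kernel $\Gamma_N$. Since $D(u_1)=\log\Gamma_N(0)$,
\[
I(V;V+Z\bmod2\pi N)=\min\Bigl\{I(V;V')+\E\log\frac{\Gamma_N(0)}{\Gamma_N((V-V')/N)}\Bigr\}.
\]
By \eqref{eq:poisson}, $\Gamma_N(t/N)/\Gamma_N(0)\to\sech(\pi t/4\sigma)$ for each fixed $t$. The right side thus converges to that of \eqref{eq:line}. On the left, $V+Z$ equals its residue in $[-\pi N,\pi N)$ with probability tending to one. As $V$ takes finitely many values, the left side converges to $I(V;V+Z)$.\hfill$\blacksquare$

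\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

We use two classical identities \cite[Chs.~21--22]{WhW}. For $t>0$,
\begin{equation}\label{eq:jacobi}
\sum_{k\in\Z}\sech(tk)\,e^{iky}=C_t\prod_{m\ge1}\frac{\cosh((2m-1)t)+\cos y}{\cosh((2m-1)t)-\cos y},
\qquad
\sum_{k\in\Z}\sech(tk)=\Bigl(\sum_{k\in\Z}e^{-tk^2}\Bigr)^2,
\end{equation}
where $C_t>0$. The first equates the Fourier series and the product expansion of Jacobi's function $\mathrm{dn}$. The second is Jacobi's two-square identity.

For $\mu=u_M$, the constant solution of \eqref{eq:scaling} and Theorem~\ref{th:transport} give
\begin{equation}\label{eq:value}
D(u_M)=\log\int\Gamma\,du_M=\log\sum_{k\in\Z}\hat\Gamma_{kM}=G(\sigma M).
\end{equation}
So residue encoders achieve the value claimed in (a).

For both noise laws, $\Gamma(y)=\varphi(\cos y)$, where $\varphi$ and all its derivatives are strictly positive on $[-1,1]$. For Cauchy noise this follows from
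\[
\varphi(v)=\frac12+\frac12\cdot\frac{1-r^4}{1+r^4-2r^2v},\qquad r=e^{-\sigma}.
\]
For hyperbolic secant noise it follows from \eqref{eq:jacobi}. Indeed, each factor $(a+v)/(a-v)$ with $a>1$ has this property, and the product converges uniformly in a complex neighborhood of $[-1,1]$.

The next lemma is the interpolation construction of Cohn and Kumar \cite{CK}, specialized to the regular polygon. We include a proof.

\begin{lemma}\label{le:lp}
Let $M\ge2$. Then $\Gamma=h+E$, where $h$ is a trigonometric polynomial of degree less than $M$ with nonnegative Fourier coefficients, and $E\ge0$ vanishes exactly on $\T_M\setminus\{0\}$.
\end{lemma}
\begin{IEEEproof}
List the numbers $\cos(2\pi l/M)$, $1\le l\le M-1$, with multiplicity, as $t_1\le\dots\le t_{M-1}$. Put $p_j(v)=\prod_{l\le j}(v-t_l)$, with $p_0=1$. Newton's interpolation formula reads
\[
\varphi(v)=\sum_{j=0}^{M-2}\varphi[t_1,\dots,t_{j+1}]\,p_j(v)+\varphi[t_1,\dots,t_{M-1},v]\,p_{M-1}(v).
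\]
All the divided differences are strictly positive, because the derivatives of $\varphi$ are. Set $v=\cos y$, and call the sum $h$ and the last term $E$. The claim about $E$ follows from
\[
p_{M-1}(\cos y)=2^{1-M}\,\frac{\sin^2(My/2)}{\sin^2(y/2)}.
\]

It remains to show that each $p_j(\cos y)$ has nonnegative Fourier coefficients. For $0\le a\le M-1$, the $q$-binomial theorem gives
\[
P_a(z)\triangleq\prod_{l=0}^{a-1}\Bigl(z+e^{\frac{2\pi i}{M}(l-\frac{a-1}2)}\Bigr)
=\sum_{k=0}^az^{a-k}\prod_{l=1}^k\frac{\sin(\pi(a-l+1)/M)}{\sin(\pi l/M)} .
\]
All these coefficients are positive. When $a\equiv M-1\pmod2$, the zeros of $P_a$ are the $a$ roots of $z^M=1$ nearest to $-1$. Now put $z=e^{iy}$ and use $\cos y-\cos\theta=(z-e^{i\theta})(z-e^{-i\theta})/(2z)$. For $1\le j\le M-2$ we obtain
\[
(2z)^jp_j(\cos y)=
\begin{cases}P_j(z)^2,& j\equiv M-1\pmod 2,\\ P_{j-1}(z)P_{j+1}(z),&\text{otherwise}.\end{cases}
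\]
Both products have nonnegative coefficients.
\end{IEEEproof}

Put $A=\hat h_0\ge0$ and $B=E(0)>0$. Integrating $\Gamma=h+E$ against $u_M$ and using \eqref{eq:value}, we find
\begin{equation}\label{eq:AB}
\log(A+B/M)=G(\sigma M).
\end{equation}
We now apply Lemma~\ref{le:lp} to the scaling vector $c$ rather than to the probabilities $w$. This is the step that turns a bound on pairs into a bound on Shannon quantities.

\begin{lemma}\label{le:key}
Let $\mu$ have distinct atoms $x_i$, weights $w_i$ and finite entropy. Then
\begin{equation}\label{eq:key}
D(\mu)\ \ge\ \log\bigl(A+Be^{-H(\mu)}\bigr)+\Delta(\mu),\qquad
\Delta(\mu)\triangleq\frac1{\Gamma(0)}\sum_{i\ne j}w_iw_jE(x_i-x_j).
\end{equation}
\end{lemma}
\begin{IEEEproof}
First let the support be finite, and take $c$ from Lemma~\ref{le:scaling}. We have
\[
\sum_{i,j}c_ic_jh(x_i-x_j)=\sum_k\hat h_k|\hat c_k|^2\ge A\Bigl(\sum_ic_i\Bigr)^2 .
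\]
It follows that
\begin{equation}\label{eq:three}
1=c^{\mathsf T}\Gamma c\ \ge\ A\Bigl(\sum_ic_i\Bigr)^2+B\sum_ic_i^2+\sum_{i\ne j}c_ic_jE(x_i-x_j).
\end{equation}
Jensen's inequality and \eqref{eq:Sval} give
\[
\sum_ic_i=\sum_iw_i\,\frac{c_i}{w_i}\ge e^{-S(\mu)/2},\qquad
\sum_ic_i^2=\sum_iw_i\,\frac{c_i^2}{w_i}\ge e^{-S(\mu)-H(\mu)} .
\]
The matrix $(\Gamma_{ij})$ is positive semidefinite, because $\hat\Gamma_k\ge0$. By the Cauchy--Schwarz inequality, $(\Gamma c)_i^2\le\Gamma(0)\,c^{\mathsf T}\Gamma c=\Gamma(0)$, and hence $c_i\ge w_i/\sqrt{\Gamma(0)}$. Substituting these three bounds in \eqref{eq:three} yields
\[
e^{-S(\mu)}\bigl(A+Be^{-H(\mu)}\bigr)\le1-\Delta(\mu)\le e^{-\Delta(\mu)} .
\]
Since $D(\mu)\ge S(\mu)$ by Theorem~\ref{th:transport}, this proves \eqref{eq:key}.

For countable support, condition $\mu$ on its first $N$ atoms and let $N\to\infty$. The entropies converge, as do the values of $\Delta$. The output densities converge uniformly, so the values of $D$ converge too.
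\end{IEEEproof}

\emph{Part (a).} The case $M=1$ is immediate, so let $M\ge2$. The function $t\mapsto\log(A+Be^{-t})$ is convex and strictly decreasing. If $H(X|W)\le\log M$, then \eqref{eq:key}, Jensen's inequality and \eqref{eq:AB} give
\[
I(W;Y)=\E D(\mu_W)\ \ge\ \log\bigl(A+Be^{-H(X|W)}\bigr)+\E\Delta(\mu_W)\ \ge\ G(\sigma M).
\]
Equality forces $H(X|W)=\log M$ and $\Delta(\mu_W)=0$ almost surely. By Lemma~\ref{le:lp}, the second condition confines $\mu_W$ to one coset of $\T_M$. The first then makes it uniform on that coset.

\emph{Part (b), lower bound.} For an integer $Q\ge1$, let $\mu^{Q}$ be the law of $(V+2\pi J)/Q$, where $V\sim\mu$ and $J$ is independent and uniform on $\{0,\dots,Q-1\}$. Then $H(\mu^Q)=H(\mu)+\log Q$. A comparison of Fourier coefficients shows that, at noise scale $\sigma/Q$, the output density of $\mu^Q$ is $f(Qy)$. So $D(\mu^Q)$ at scale $\sigma/Q$ equals $D(\mu)$ at scale $\sigma$.

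Suppose that $H(X|W)\le x$, and take $M\ge2$ with $M/Q\ge e^x$. Then $\E H(\mu_W^Q)\le\log M$. The argument of part (a), applied to $\mu_W^Q$ at scale $\sigma/Q$, gives $I(W;Y)\ge G(\sigma M/Q)$. Now let $M/Q$ tend to $e^x$ from above.

\emph{Part (b), upper bound.} Let $M=\lfloor e^x\rfloor$. Time share between the residue encoders of orders $M$ and $M+1$, and include the choice in $W$. This achieves the chord of $x\mapsto G(\sigma e^x)$ over an interval of length $\log(1+1/M)\le2e^{-x}$. It is enough to bound the second derivative of this function by an absolute constant.

Put $t=2\sigma e^x$. For Cauchy noise the second derivative is $-t\frac{d}{dt}\frac{t}{e^t-1}$, which is bounded on $(0,\infty)$. For hyperbolic secant noise it is $2t^2\operatorname{Var}(J^2)-2t\,\E J^2$, where now $\Pr(J=k)\propto e^{-tk^2}$ on $\Z$. This is bounded because $t^2\,\E J^4$ is continuous in $t$, with limit $3/4$ at zero and limit $0$ at infinity.\hfill$\blacksquare$

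\section{Proof of Theorem~\ref{th:gauss}}\label{ap:gauss}

Put $s=\sigma^2M^2\ge256\log M$ and $\beta_\xi=e^{-\sigma^2\xi^2}$ for real $\xi$. Then
\[
\sigma M>13,\qquad \beta_M=e^{-s}\le M^{-256},\qquad \beta_{M-1}\le e^{-s/4}\le M^{-64}.
\]
Let $\mu$ have weights $w_i$ and finite entropy. After a rotation we may assume $\hat\mu_M\ge0$. Define
\[
\chi(\mu)=\int(K*\mu-1)^2dy=\sum_{k\ne0}\beta_k|\hat\mu_k|^2,\qquad
\delta=1-|\hat\mu_M|^2,\qquad\alpha=\beta_{M-1}-\beta_{M+1}.
\]

\begin{lemma}\label{le:stab}
$\chi(\mu)-\chi(u_M)\ge\alpha M\bigl(\log M-H(\mu)\bigr)+\frac14M^{-4}\beta_M\,\delta$.
\end{lemma}
\begin{IEEEproof}
Let $b_j=\beta_{M+j-1}-2\beta_{M+j}+\beta_{M+j+1}$ for $j\ge0$, and set
\[
R(y)=\sum_{j\in\Z}b_{|j|}e^{ijy}=\alpha-4\sin^2(y/2)\sum_{j\in\Z}\beta_{M+|j|}e^{ijy},
\qquad
E(y)=R(y)\,\frac{\sin^2(My/2)}{\sin^2(y/2)} .
\]

We first bound $R$ from below. Two summations by parts give
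\[
R(y)=\sum_{j\ge0}(b_j-2b_{j+1}+b_{j+2})\,\frac{\sin^2((j+1)y/2)}{\sin^2(y/2)} .
\]
The $j$th coefficient is a fourth difference of $\beta$. It equals the mean of the fourth derivative of $\beta$ at $M+j-1+U$, where $U$ is a sum of four independent variables uniform on $[0,1]$. For $\xi\ge M-1$ we have $\sigma\xi>6$, so that derivative satisfies
\[
\sigma^4\bigl(16\sigma^4\xi^4-48\sigma^2\xi^2+12\bigr)\beta_\xi\ \ge\ 24\sigma^4\beta_\xi .
\]
All the coefficients are therefore positive. Keeping only $j=0$ and using $\Pr(U\le1)=1/24$, we get $R\ge\sigma^4\beta_M\ge M^{-4}\beta_M$.

Now $E(0)=\alpha M^2$, $E$ vanishes on $\T_M\setminus\{0\}$, and $E(y)\ge M^{-4}\beta_M\sin^2(My/2)$. Hence
\begin{equation}\label{eq:Epart}
\iint E(y-y')\,d\mu\,d\mu-\iint E(y-y')\,du_M\,du_M\ \ge\ \alpha M\Bigl(M\sum_iw_i^2-1\Bigr)+\tfrac12M^{-4}\beta_M\,\delta .
\end{equation}
Moreover, $M\sum_iw_i^2-1\ge\log(M\sum_iw_i^2)\ge\log M-H(\mu)$.

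We next show that $e_k\triangleq\beta_k-\hat E_k\ge0$ for $k\ge1$. The second expression for $R$ gives
\[
e_k=\bigl[\beta_k-\beta_{M+|k-M|}-\alpha\max(M-k,0)\bigr]+\bigl[2\beta_{M+k}-\beta_{2M+k}\bigr].
\]
The second bracket lies in $[0,2\beta_{M+k}]$, and the first vanishes for $k\ge M$. For $k=M-j$ with $1\le j<M$, we need $(\beta_{M-j}-\beta_{M+j})/j\ge\alpha$. This ratio equals
\[
2\beta_M\,e^{-\sigma^2j^2}\,\frac{\sinh(2\sigma^2Mj)}{j}.
\]
By the product formula for $\sinh$, its logarithm is a concave function of $j^2$. The ratio equals $\alpha$ at $j=1$, and it equals $(1-\beta_{2M})/M\ge\beta_{M-1}\ge\alpha$ at $j=M$. It is therefore at least $\alpha$ in between.

Finally, $\sin^2(j\theta)\le j^2\sin^2\theta$ implies $1-|\hat\mu_{jM}|^2\le j^2\delta$. Thus
\[
\sum_{k\ne0}e_{|k|}\bigl(|\hat\mu_k|^2-\mathbf 1_{M\mid k}\bigr)\ \ge\ -4\delta\sum_{j\ge1}j^2\beta_{(j+1)M}\ \ge\ -5\beta_M^4\,\delta\ \ge\ -\tfrac14M^{-4}\beta_M\,\delta .
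\]
The left sides of this display and of \eqref{eq:Epart} add up to $\chi(\mu)-\chi(u_M)$.
\end{IEEEproof}

Put $\eta=M^{-4}/400$ and $\lambda=(1-\eta)\alpha M/2>0$. We claim that
\begin{equation}\label{eq:lagr}
D(\mu)\ge D(u_M)+\lambda\bigl(\log M-H(\mu)\bigr),\qquad\text{with strict inequality if }\delta>0 .
\end{equation}
Averaging \eqref{eq:lagr} over $\mu=\mu_W$ proves the theorem. This includes the description of the optimal encoders, because $\delta=0$ confines $\mu$ to a coset of $\T_M$.

The claim is clear if $D(\mu)>D(u_M)+\lambda\log M$, so assume the opposite. Since $D(u_M)\le\chi(u_M)\le3\beta_M$ and $\lambda\le M\beta_{M-1}/2$, we then have $D(\mu)\le M^2e^{-s/4}$. Let $f=K*\mu$. For $k\neq0$, Pinsker's inequality gives $|\hat f_k|\le\sqrt{2D(\mu)}$, and we also have $|\hat f_k|\le e^{-\sigma^2k^2/2}$. Taking the geometric mean of these bounds,
\[
\|f-1\|_\infty\le(2D(\mu))^{1/4}\sum_{k\ne0}e^{-\sigma^2k^2/4}\le(2D(\mu))^{1/4}\,\frac{2\sqrt\pi}{\sigma}\le2^{1/4}M^{3/2-16}\le\eta .
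\]
Put $\rho=\sqrt{\beta_M}$ and $f_0=K*u_M$. Then $\|f_0-1\|_\infty\le2\sum_{j\ge1}\rho^{j^2}\le3\rho\le\eta$.

Define $\Psi(v)=v\log v-v+1-\frac{1-\eta}2(v-1)^2$, so that
\[
D(\mu)=\tfrac{1-\eta}2\,\chi(\mu)+\int\Psi(f)\,dy .
\]
We have $\Psi'(1)=0$, and $0\le\Psi''\le3\eta$ on $[1-\eta,1+\eta]$. By convexity,
\[
\int\Psi(f)\,dy-\int\Psi(f_0)\,dy\ \ge\ \int\Psi'(f_0)(f-f_0)\,dy=\int\bigl(\psi-\psi(0)\bigr)\,d\mu,
\]
where $\psi=K*\Psi'(f_0)$ is even and $2\pi/M$-periodic. Since $|\Psi'(f_0)|\le9\eta\rho$, we have $|\hat\psi_{jM}|\le9\eta\rho\cdot\rho^{j^2}$. Therefore
\[
|\psi(y)-\psi(0)|\le18\eta\rho\sum_{j\ge1}\rho^{j^2}(1-\cos jMy)\le20\eta\beta_M(1-\cos My).
\]
Also $\int(1-\cos My)\,d\mu=1-\hat\mu_M\le\delta$. Combining these estimates with Lemma~\ref{le:stab},
\[
D(\mu)-D(u_M)\ \ge\ \lambda\bigl(\log M-H(\mu)\bigr)+\Bigl(\frac{1-\eta}8-\frac1{20}\Bigr)M^{-4}\beta_M\,\delta .
\]
This proves \eqref{eq:lagr}.\hfill$\blacksquare$

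\section{Proof of Theorem~\ref{th:geo}}\label{ap:geo}

Put $a=e^{-\tau}$. The noise is a geometric variable on $\{0,1,2,\dots\}$ reduced modulo $n$. If the input has probability vector $v$, the output vector $f$ is therefore positive and satisfies
\[
f(y)=af(y-1)+(1-a)v(y),\qquad y\in\Z_n .
\]
Let $s_y=\log\frac{f(y)}{af(y-1)}\ge0$. Then $\sum_ys_y=n\tau$ and $(1-a)v(y)=(1-e^{-s_y})f(y)$.

Write $\phi(t)=-t\log t$. When $v(y)>0$, substitution gives
\[
\phi(f(y))-\phi(af(y-1))=(1-a)\,v(y)\bigl[-\log(1-a)-\log v(y)-g(s_y)\bigr].
\]
When $v(y)=0$, the left side vanishes. The left sides sum over $y$ to $(1-a)H(f)-a\tau$. Hence
\begin{equation}\label{eq:geo}
H(f)=H(v)+g(\tau)-\sum_{y:\,v(y)>0}v(y)\,g(s_y).
\end{equation}

We have $s\,g'(s)=-(s/2)^2/\sinh^2(s/2)$, which increases from $-1$ to $0$. So $t\mapsto g(e^t)$ is convex and decreasing, while $t\mapsto t+g(\tau e^t)$ is convex and increasing. By concavity of the logarithm, with sums over the support of $v$,
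\[
\sum_yv(y)\log s_y=\sum_yv(y)\log\frac{s_y}{v(y)}-H(v)\le\log(n\tau)-H(v).
\]
Put $t=\log n-H(v)$. Jensen's inequality shows that the sum in \eqref{eq:geo} is at least $g(\tau e^t)$, and so
\[
\log n-H(f)\ \ge\ t+g(\tau e^t)-g(\tau).
\]
Apply this to the posterior of $X$ given $W$ and average. The left side averages to $I(W;Y)$, and $t$ averages to $I(X;W)\ge C$. One more use of Jensen's inequality gives the bound of the theorem.

For $W=X\bmod d$ with $d$ dividing $n$, each posterior is uniform on a coset of $d\Z_n$. Then $t=\log d$, and by symmetry $s_y=d\tau$ on the support. Equation \eqref{eq:geo} gives equality.\hfill$\blacksquare$

\end{document}
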